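# The size of the hypothesis space of a neural network with finitely many parameter values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the functions computed by a broad, deep network of ReLU, GELU or similar neurons whose $W$ parameters come from a fixed symmetric set of $V$ integers. If zero is excluded, the number is $(1+o(1))V^W/\prod_l U_l!$ until the breadth $U_l$ of some hidden layer reaches $\frac12U_{l-1}U_{l+1}\log_2U_l$, and it is exponentially smaller beyond this sharp threshold. We also find the exact maximum over all activation functions and value sets, for every architecture and every $V$.

## 1 Introduction

One hidden layer suffices to approximate any continuous function on a compact set (Cybenko, 1989), so the case for depth rests on what a network can do with a limited number of parameters. How many different functions does such a budget buy? Szymanski, McCane and Albert (2018) showed that $W$ parameters with $V$ possible values each give at most $O(V^W/\prod_lU_l!)$ functions, where $U_l$ is the breadth of hidden layer $l$. They read this as an argument for depth. Two things are missing from the argument:

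- an upper bound cannot show that one architecture is richer than another, and their experiments with actual activation functions fall far below the bound;
- the bound is derived for a fixed architecture as $V$ grows, whereas quantised networks have small $V$ and broad layers. For fixed $V$ it can fail: with one input and one hidden layer, $V^{3U_1}/U_1!\to0$.

Later work has concentrated on related measures of size. Shen (2024) obtained the factor $1/\prod_lU_l!$ in upper bounds on covering numbers. Deng, Shen and Xiong (2026) found the sharp covering exponent for each fixed ReLU architecture. They also obtained the factorial in lower bounds for shallow or generically identifiable networks, with constants that depend on the architecture. For growing architectures, Ou and Bölcskei (2024) determined the metric entropy of ReLU networks, including quantised ones, and Baldi and Vershynin (2019) determined the capacity of threshold networks. These results give the logarithm of the size up to a constant factor, which is too coarse to detect the factorial.

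Identifiability is the other related subject. For tanh it is fully understood (Sussmann, 1992; Fefferman, 1994; Vlačić and Bölcskei, 2021). For deep ReLU networks it is known on certain open sets of real parameters (Phuong and Lampert, 2020; Grigsby et al., 2023; Grillo and Montúfar, 2026). Such a set need not contain any network with, say, parameters $\pm1$.

In this paper we replace the upper bound by an asymptotic formula. It holds for every fixed symmetric set of values, even with $V=2$, and for a class of activations that includes ReLU, leaky ReLU, softplus, GELU, SiLU, ELU and Mish. The depth may grow as a power of the smallest breadth. For ReLU and its close relatives with integer values, we locate the sharp breadth threshold at which the formula stops being true, and we determine the loss beyond it.

We also find the best possible bound for an arbitrary activation function. It is an exact formula, valid for every architecture and every $V$, and the sigmoid attains it.

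## 2 Neural network as a hypothesis space

An architecture has $U_0=n$ inputs, hidden layers of breadths $U_1,\dots,U_L$, and $U_{L+1}=1$ output. With activation function $\sigma$, it computes

$$y^{[0]}=x,\qquad y^{[l]}=\sigma\big(A_ly^{[l-1]}+b_l\big),\qquad h(x)=A_{L+1}y^{[L]}.$$

We write $w_{vu}$ for the weight from $u$ to $v$. As in the parameter count of Szymanski et al. (2018), the output has no bias, so

$$W=\sum_{l=1}^L(U_{l-1}+1)U_l+U_L.$$

A *state* assigns to every parameter a value from a finite set $\mathcal V\subset\mathbb R$ of size $V$. The *hypothesis space* $\mathcal H$ is the set of functions $h:\mathbb R^n\to\mathbb R$ given by the $V^W$ states. The set $\mathcal V$ is *symmetric* if $\mathcal V=-\mathcal V$.

We call $\sigma$ a *rectifier* if it is continuous and there are slopes $a_+,a_-$ with $|a_+|\ne|a_-|$ such that $\sigma(t)-a_\pm t$ has a finite limit as $t\to\pm\infty$.

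## 3 Equivalence classes

Two states are equivalent when they give the same function. Reordering the neurons within layers is one source of equivalence, and it accounts for the factor $\prod_lU_l!$. Another is that a neuron with output weight zero contributes nothing. If $V_*$ is the number of nonzero values in $\mathcal V$, these observations suggest that $|\mathcal H|$ is about

$$\Lambda=\Big(\frac{V_*}{V}\Big)^{U_L}\frac{V^W}{\prod_lU_l!}.$$

There is a third source. ReLU satisfies $\sigma(-t)=\sigma(t)-t$, so reversing the signs of a neuron's incoming parameters changes its output by an affine term. If several neurons of a layer are reversed together, these terms may cancel. For shallow networks this mechanism is described by Petzka et al. (2020).

To see when it should matter, note that layer $l$ offers $2^{U_l}$ choices of signs. Their combined effect on the next layer is a matrix with about $U_{l-1}U_{l+1}$ entries, each typically of size $\sqrt{U_l}$. For integer values, different choices should therefore begin to collide when

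$$\lambda_l=\frac{U_{l-1}U_{l+1}\log_2U_l}{2U_l}$$

falls below one. The constant is the one familiar from coin weighing (Erdős and Rényi, 1963). The following theorem confirms this prediction and shows that no further source of equivalence affects the count. Put

$$D=\sum_{l=1}^LU_l\max(0,1-\lambda_l),\qquad N_\varepsilon=\sum_{l:\ \lambda_l<1+\varepsilon}U_l.$$

**Theorem 1 (Rectifier Count).** *Fix a symmetric set $\mathcal V$ with $V\ge2$, a rectifier $\sigma$, and $\varepsilon\in(0,1)$. Let $m=\min(U_0,\dots,U_L)\to\infty$. The following hold uniformly over architectures with $L\le m^{1/100}$ and $U_1,\dots,U_L\le\exp(m^{1/100})$.*

*(a) We have*
$$-D-o(1+N_\varepsilon)\le\log_2\frac{|\mathcal H|}{\Lambda}\le o(1).$$
*In particular, if $\lambda_l\ge1+\varepsilon$ for every $l$, then*
$$|\mathcal H|=(1+o(1))\Lambda.$$

*(b) Suppose that $\sigma(t)-\sigma(-t)$ is linear and that $\mathcal V\subset\nu\mathbb Z$ for some $\nu>0$. Then*
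$$\log_2\frac{|\mathcal H|}{\Lambda}=-D+o(1+N_\varepsilon).$$
*Moreover, $|\mathcal H|\le2^{-\varepsilon U_l/2}\Lambda$ for large $m$ whenever $\lambda_l\le1-\varepsilon$.*

*(c) Suppose that there is no $c$ for which $\sigma(c+t)-\sigma(c-t)$ is linear in $t$. Then $|\mathcal H|=(1+o(1))\Lambda$, with no condition on the $\lambda_l$.*

The proof is in Appendix A. It shows that almost all states have a geometry from which their weights can be read off up to order and sign, and then counts the sign changes that remain possible.

### 3.1 Symbolic evaluation

Szymanski et al. (2018) tested their bound by enumerating the symbolic expressions of small networks. This enumeration has an exact formula. For a composition $\mu=(\mu_1,\dots,\mu_j)$, that is, an ordered list of positive integers, put

$$\#\mu=j,\qquad R(\mu)=\prod_{i=1}^j\binom{\mu_i+V-1}{V-1}.$$

Let $\mu^0$ consist of $n$ ones, and define

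$$S=\sum_{\mu^1,\dots,\mu^L}R(\mu^L)\prod_{l=1}^L\binom{V\,R(\mu^{l-1})}{\#\mu^l},$$

where $\mu^l$ runs over the compositions with sum $U_l$.

**Theorem 2 (Optimal Bound).** *For every architecture, every activation function and every set of $V$ values, $|\mathcal H|\le S$. Equality holds for the sigmoid $\sigma(t)=1/(1+e^{-t})$ whenever the values are positive and linearly independent over $\mathbb Q$. With $\Delta=\sum_{l=1}^L\binom{U_l}{2}V^{-U_{l-1}-1}$,*

$$(1-\Delta)\frac{V^W}{\prod_lU_l!}\le S\le e^{\Delta}\frac{V^W}{\prod_lU_l!}.$$

The proof is in Appendix B. The formula reproduces all four symbolic counts in Table 1 of Szymanski et al. (2018). For deep networks it can be strictly smaller than the number of permutation orbits, on which their proof is based.

| $V$ | Architecture | $V^W/\prod_lU_l!$ (rounded) | Orbits | $S$ |
|---|---|---:|---:|---:|
| 2 | 1–4 | 171 | 330 | 330 |
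| 2 | 1–2–2 | 1024 | 1168 | 1128 |
| 3 | 1–4 | 22143 | 27405 | 27405 |
| 3 | 1–2–2 | 132860 | 136323 | 132921 |

### 3.2 Evaluation for common activation functions

For ReLU, leaky ReLU, softplus, GELU and SiLU, the function $\sigma(t)-\sigma(-t)$ is linear. Take any of these, with $\mathcal V=\{-1,1\}$. A network with $n$ inputs and $L\le n^{1/100}$ hidden layers of breadth $n$ then has

$$|\mathcal H|=(1+o(1))\frac{2^W}{(n!)^L}.$$

A single hidden layer of breadth $U\sim cn\log_2n$ has

$$|\mathcal H|=\frac{2^W}{U!}\times\begin{cases}1+o(1),&0<c<1/2,\\ 2^{-(c-1/2+o(1))\,n\log_2n},&c>1/2.\end{cases}$$

ELU and Mish fall under part (c). For them, $\sigma(c+t)-\sigma(c-t)$ differs from its asymptote as $t\to\infty$ by a nonzero term, of order $e^{-t}$ and $te^{-t}$ respectively. They therefore have no such threshold.

## 4 Discussion

The quantity $V^W/\prod_lU_l!$, corrected for zero output weights, is the true asymptotic size of the hypothesis space for a broad range of rectifier networks. This justifies comparing architectures by their factorials. Below the threshold, and with zero excluded, two architectures with equally many parameters have hypothesis spaces whose sizes are asymptotically in the inverse ratio of their products $\prod_lU_l!$. Above the threshold, a ReLU network with integer values pays a further exponential price for breadth.

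Theorem 1 is asymptotic and compares functions on all of $\mathbb R^n$. We have not optimised the exponent $1/100$. The ReLU count for narrow networks, much deeper networks and asymmetric value sets is not determined here.

## Appendix A. Proof of Theorem 1

Throughout, $m$ is large and "neuron" means hidden neuron. Unspecified constants depend only on $\mathcal V$ and $\sigma$. A *random state* is chosen uniformly from the $\Lambda\prod_lU_l!$ states whose output weights are all nonzero. Its parameters are independent.

### A.1 Upper bounds

Let $R_l=V^{U_{l-1}+1}$ be the number of possible rows, consisting of incoming weights and bias, in layer $l$. Choose a representative from each pair of opposite rows.

Given a state, first give one fixed row to every last-layer neuron with output weight zero. Then, for $l=1,\dots,L$ in turn, reorder layer $l$ so that the representatives of its rows are sorted. In the last layer, sort the pairs (representative, output weight). This shows that every function arises from a *normal state*, whose rows are sorted representatives, by multiplying the row of each neuron $u$ by a sign $e_u$.

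A neuron of a normal state has at most $(R_l+1)/2$ possible descriptions if $l<L$, and at most $V_*(R_L+1)/2+1$ if $l=L$. There are at most $(J+U)^U/U!$ sorted lists of $U$ items of $J$ kinds. Since $\sum_lU_l^2/R_l=o(1)$, the number of normal states is at most

$$(1+o(1))\,\Lambda\prod_l2^{-U_l}.\tag{1}$$

Multiplying by the number of sign choices gives $|\mathcal H|\le(1+o(1))\Lambda$.

Now assume the hypotheses of (b). Then $\sigma$ is an even function plus a linear function. For a fixed normal state, and whatever the signs in the other layers, the function depends on the signs in layer $l$ only through the matrix

$$\sum_ue_u\,a_u\tilde b_u^{\top}.$$

Here $a_u$ is the vector of outgoing weights of $u$ and $\tilde b_u$ is its row, both in the normal state. After division by $\nu^2$, this is a signed sum of $U_l$ integer vectors of length at most $C\sqrt d$ in dimension $d=U_{l+1}(U_{l-1}+1)$.

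The unit cubes centred at these sums have disjoint interiors. They lie in a Minkowski sum of $U_l+d$ segments, each of length at most $C\sqrt d$. The volume of such a sum is the sum of the absolute determinants of all $d$-subsets of the segments (Shephard, 1974). By Hadamard's inequality, the number of signed sums is at most

$$\binom{U_l+d}{d}(C\sqrt d)^d\le\Big(\frac{C'(U_l+d)}{\sqrt d}\Big)^d.$$

If $\lambda_l<1$, then $d\le4U_l/\log_2U_l=o(U_l)$. The binary logarithm of the last bound is then at most

$$\frac d2\log_2U_l+\frac d2\log_2\frac{CU_l}{d}=(\lambda_l+o(1))U_l.$$

Using this count for the layers with $\lambda_l<1$, and $2^{U_l}$ for the others, in (1) proves both upper bounds in (b).

### A.2 Almost all states are regular

Let $\rho(t)=\alpha t+\beta|t|$, where $\alpha=(a_++a_-)/2$ and $\beta=(a_+-a_-)/2$ are both nonzero. Deleting the biases and replacing $\sigma$ by $\rho$ gives a positively homogeneous network, the *skeleton*, with output $\bar f$. Since $\sigma-\rho$ is bounded and $\rho$ is Lipschitz, $h-\bar f$ is bounded. Hence $h$ determines $\bar f(x)=\lim_{\tau\to\infty}h(\tau x)/\tau$.

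Put

$$K=m^{1/100},\qquad k=\lceil K^{42}\rceil,\qquad r=K^{-18},\qquad\delta=K^{-2}.$$

When working with the skeleton, we rescale $\mathcal V$ to have variance one and $\rho$ to have $\alpha^2+\beta^2=1$, and we use the notation

$$y^{[0]}=x,\quad z^{[l]}=k^{-1/2}A_ly^{[l-1]},\quad y^{[l]}=\sqrt{k/U_l}\;\rho(z^{[l]}),\quad f=z^{[L+1]}.$$

By homogeneity, this multiplies each quantity by a positive factor that does not depend on the state. Write $z_v$ for the coordinate belonging to neuron $v$.

Identify $\mathbb R^k$ with the span of the first $k$ input coordinates. Call $x\in\mathbb R^k$ *generic* if, for every state, each $z_v|_{\mathbb R^k}$ is linear near $x$ and is either nonzero at $x$ or zero near $x$. The other points lie in finitely many hyperplanes. Fix a generic unit vector $x_0$ with $\|x_0\|_\infty\le2/\sqrt k$, and let $B\subset\mathbb R^k$ be the open ball of radius $r$ about it.

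**Definition 3.** A state is *regular* if there are unit vectors $g_v\in\mathbb R^k$, one for each neuron, such that:

- **(R1)** $|\langle g_u,g_v\rangle|\le\delta$ for $u\ne v$;
- **(R2)** $z_v-\langle g_v,\cdot\rangle$ is $\delta$-Lipschitz on $B$, and $|z_v(x_0)|\le\delta r$;
- **(R3)** no row or column of $A_2,\dots,A_{L+1}$ is zero.

**Lemma 4.** *A random state is regular with probability $1-o(1)$.*

Local linearity of Gaussian networks was established by Bartlett et al. (2021). The proof below also borrows the union bound over linear pieces (Hand and Voroninski, 2018), the counting of sign changes (Allen-Zhu et al., 2019) and sign symmetrisation (Hanin and Nica, 2020).

*Proof.* We use the Hoeffding, Bernstein and Hanson–Wright inequalities and $1/4$-nets of spheres (Vershynin, 2018). We also use the following consequence of the Berry–Esseen theorem (Feller, 1971), for a random row $w$:

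$$\Pr(|w\cdot y|\le t)\le C(t+\|y\|_\infty)/\|y\|.\tag{2}$$

Restrict the input to $\mathbb R^k$ and $A_1$ to its first $k$ columns. For generic $x\in B$, let $Y_l(x)$ be the Jacobian of $y^{[l]}$, and let $G_l(x)=\operatorname{diag}\rho'(z^{[l]}(x))$, with the convention $\rho'(0)=1$. Then

$$Y_l(x)=U_l^{-1/2}G_l(x)A_lY_{l-1}(x),\qquad y^{[l]}(x)=Y_l(x)x.$$

Put $Q=K^2k$. Since $U$ hyperplanes cut $\mathbb R^k$ into at most $(U+1)^k$ regions, any fixed state has at most $\prod_l(U_l+1)^k\le e^{2Q}$ sign patterns at generic points. The same bound holds for the number of Jacobians in a layer.

We prove by induction on $l$ that, outside an event of probability $O(le^{-K})$, all generic $x\in B$ satisfy

$$\|Y_l(x)^\top Y_l(x)-I\|\le lK^{-5},\quad\|Y_l(x)-Y_l(x_0)\|\le lK^{-5},\quad\|y^{[l]}(x_0)\|_\infty\le\frac2{\sqrt k}.\tag{3}$$

This is clear for $l=0$. Condition on earlier layers satisfying (3). Write $U=U_l$, $A=A_l$, $G=G_l$, $Y=Y_{l-1}$ and $y_0=y^{[l-1]}(x_0)$, and let $w_v$ be the rows of $A$. Let $\mathcal M$ consist of the at most $2e^{2Q}$ matrices $Y(x)$ and $Y(x)-Y(x_0)$. Each of the next four statements fails with probability $O(e^{-K})$.

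**(E1)** For all $M\in\mathcal M$ and all nonempty sets $J$ of rows,
$$\|A_JM\|\le C\|M\|\sqrt{K|J|+Q},\qquad\|AM\|\le C\|M\|\sqrt U.$$

To see this, apply Hoeffding's inequality to $a^\top A_JMb$, with $(a,b)$ in a product of nets of size at most $9^{|J|+k}$. For the first bound, sum over $M$ and over the at most $e^{K|J|}$ sets of each size. For the second, sum only over $M$ and use $Q\le U$.

**(E2)** For all $M\in\mathcal M$ and generic $x\in B$,
$$\big\|U^{-1}M^\top A^\top G(x)^2AM-M^\top M\big\|\le CK^{-6}\|M\|^2.$$

We may take $\|M\|=1$. Fix $b$ in a net of the unit sphere of $\mathbb R^k$ and put $X_v=(w_v\cdot Mb)^2$. Since $\rho'(t)^2=1+2\alpha\beta\operatorname{sgn}t$, the quadratic form in question equals

$$\frac1U\sum_v(X_v-\mathbb EX_v)+\frac{2\alpha\beta}U\sum_vX_v\operatorname{sgn}z_v(x).$$

Bernstein's inequality bounds the first term by $C\sqrt{Q/U}$, simultaneously for all $M$ and $b$. For the second, write the rows as independent uniform signs times the rows of an independent copy $\tilde A$ of $A$, and condition on $\tilde A$. The $X_v$ and the event (E1) depend only on $\tilde A$. On (E1),
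$$\sum_vX_v^2\le\max_vX_v\sum_vX_v\le CQU.$$
Hoeffding's inequality, summed over $M$, $b$ and the at most $e^{2Q}$ sign patterns of $\tilde A$, bounds the second term by $CQ/\sqrt U=O(K^{-6})$.

**(E3)** At most $CK^{-12}U$ rows satisfy $|w_v\cdot y_0|\le K^{-12}$.

This follows from (2), (3) and Hoeffding's inequality.

**(E4)** Put $\xi_v=Y(x_0)^\top w_v$ and $g_v=\xi_v/\|\xi_v\|$. For every $v$ in layer $l$, and every $u$ preceding it in this or an earlier layer,
$$|w_v\cdot y_0|\le C\sqrt K,\qquad\big|\|\xi_v\|^2-\|Y(x_0)\|_F^2\big|\le C\sqrt{Kk},\qquad|\langle\xi_v,g_u\rangle|\le C\sqrt K.$$

Expose the rows one at a time. The middle bound is the Hanson–Wright inequality and the others are Hoeffding's. There are at most $e^{4K}$ pairs $u,v$.

The first and third claims of (3) now follow from (E2) and (E4). For the second, (E1) shows that $x\mapsto Ay^{[l-1]}(x)$ is $C\sqrt U$-Lipschitz on $B$. At most $CUr^2K^{24}=CK^{-12}U$ of its coordinates therefore move by more than $K^{-12}$ between $x_0$ and $x$. By (E3), $G(x)-G(x_0)$ has at most $CK^{-12}U$ nonzero entries. Applying (E2) and (E1) to the two terms of

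$$Y_l(x)-Y_l(x_0)=U^{-1/2}G(x_0)A\big(Y(x)-Y(x_0)\big)+U^{-1/2}\big(G(x)-G(x_0)\big)AY(x)$$

bounds its norm by $(1+CK^{-6})(l-1)K^{-5}+CK^{-11/2}\le lK^{-5}$. This completes the induction.

By (3) and (E4), $\|\xi_v\|^2=k(1+O(K^{-4}))$, and (R1) follows. By (E1) with $J=\{v\}$, the gradient $k^{-1/2}Y(x)^\top w_v$ of $z_v$ is within $CK^{-4}\sqrt{Q/k}=O(K^{-3})$ of $g_v$ at every generic $x\in B$. Also $|z_v(x_0)|\le C\sqrt{K/k}\le K^{-20}$. This gives (R2). Finally, (R3) fails with probability at most $2Ke^K2^{-m}$. ∎

### A.3 Regular states that give the same function

Let $Z(x)$ be the set of neurons $v$ with $z_v(x)=0$; we say that these *vanish* at $x$. If no neuron deeper than $v$ vanishes at $x$, let $d_v(x)$ be the derivative of $f$ with respect to the output $\rho(z_v)$. Up to a fixed positive factor, it is the sum, over paths from $v$ to the output, of the product of the weights and the subsequent slopes on the path. It is locally constant.

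**Lemma 5.** *In a regular state the following hold.*

*(i) For any set $P$ of at most $L+1$ neurons, the map $z_P=(z_v)_{v\in P}$ is open on $B$ and has a zero in $B$.*

*(ii) If $P$ has at most one neuron in each layer and $v$ is its deepest member, there is $x\in B$ with $Z(x)=P$ and $d_v(x)\ne0$.*

*Proof.* (i) Fix $x\in B$. By (R1) and (R2), the map $a\mapsto z_P(x+\sum_{v\in P}a_vg_v)-a$ is Lipschitz in the $\ell_1$ norm with constant $2\delta|P|\le1/2$. By the contraction principle, $z_P$ takes any value $b$ within distance $2\|b-z_P(x)\|_1$ of $x$, provided this is less than the distance from $x$ to $\partial B$. This gives openness. Taking $x=x_0$ gives a zero, since $2|P|\delta r<r$.

(ii) By (R3), there is a path of nonzero weights from $v$ to the output. Add its neurons to $P$ to obtain $P'$, so that $|P'|\le L$, and take a zero of $z_{P'}$. If some $u\notin P'$ also vanishes there, openness of $z_{P'\cup\{u\}}$ gives an arbitrarily close zero of $z_{P'}$ at which $u$ does not vanish. Repeating this gives a point with $Z(x)=P'$.

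Near this point, $d_v$ is a multilinear polynomial in the slopes of the neurons in $P'\setminus P$. The coefficient of the product of all these slopes is a positive multiple of the product of the weights on the path, so it is nonzero. The polynomial is therefore nonzero for some choice of slopes from $\{\alpha-\beta,\alpha+\beta\}$. By openness, that choice occurs at a nearby point with $Z(x)=P$. ∎

A set $F$ of neurons in layer $l$ is *cancelling* if

$$\sum_{u\in F}w_{vu}w_{uj}=0\quad\text{for all $v$ in layer $l+1$ and all $j$ in layer $l-1$}.$$

Layers $0$ and $L+1$ are the input and the output. The empty set is cancelling.

**Lemma 6.** *Let $\theta,\theta'$ be regular states with the same function $h$. After reordering $\theta'$ within layers, there are signs $e_v$ such that:*

*(i) the incoming weights of each neuron $v$ in $\theta'$ are $e_v$ times those in $\theta$, and the output weights agree;*

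*(ii) in each layer, the neurons with $e_v=-1$ form a cancelling set of $\theta$;*

*(iii) under the hypothesis of Theorem 1(c), all $e_v$ equal $1$.*

*Also, two regular states with the same weights and the same function have the same biases.*

The idea of reading layers and weights from the bending of zero sets is due to Rolnick and Kording (2020) and Phuong and Lampert (2020). Here regularity takes the place of their genericity assumptions.

*Proof.* Primes refer to $\theta'$. We have $f=f'$ on $\mathbb R^n$. We use two facts about a subspace $\Gamma\subset\mathbb R^k$.

First, by (R2), if a neuron $v$ vanishes on a nonempty relatively open part of $\Gamma\cap B$, then the projection of $g_v$ on $\Gamma$ has length at most $\delta$. The same holds in $\theta'$.

Second, call $x\in\Gamma\cap B$ *stable* if every neuron of $\theta'$ that vanishes at $x$ vanishes on a neighbourhood of $x$ in $\Gamma$. Stable points are dense, since we need only avoid the relative boundaries of finitely many closed sets.

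**Step 1: matching the neurons.** Call $x\in B$ a *visible point* of $v$ if $Z(x)=\{v\}$ and $d_v(x)\ne0$. Such points exist by Lemma 5. Near one, $z_v$ is linear and

$$f=\text{linear}+\beta d_v(x)|z_v|.\tag{4}$$

Thus $f|_B$ is not differentiable along a piece of a hyperplane $\Gamma$. At any stable point of this piece, some neuron $v'$ of $\theta'$ must vanish. Both $g_v$ and $g'_{v'}$ are within $2\delta$ of a unit normal to $\Gamma$, so for some sign $e_v$,

$$\|g'_{v'}-e_vg_v\|\le4\delta.\tag{5}$$

By (R1), this inequality determines $v'$ and $e_v$ from $v$, and the map $v\mapsto v'$ is injective, hence bijective. By density, $v'$ vanishes at every visible point of $v$. By (5) and (R2),

$$z'_{v'}-e_vz_v\ \text{ is $6\delta$-Lipschitz on }B.\tag{6}$$

Fix a stable visible point $x_v$. Only $v'$ vanishes there in $\theta'$. Comparing (4) for the two states shows that $d_v|z_v|-d'_{v'}|z'_{v'}|$ is linear near $x_v$ in $\mathbb R^n$. It is also even about $x_v$ and zero at $x_v$, so it vanishes. Together with (6), this gives

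$$z'_{v'}=\kappa_vz_v\text{ near $x_v$ in }\mathbb R^n,\qquad d_v(x_v)=|\kappa_v|\,d'_{v'}(x_v),\qquad\kappa_v=e_v+O(\delta).\tag{7}$$

**Step 2: matching the layers.** Let $u,v$ be neurons in layers $l-1,l$ with $w_{vu}\ne0$. Take $x\in B$ with $Z(x)=\{u,v\}$ and $d_v(x)\ne0$. Near $x$ in $B$,

$$z_v=t+c|z_u|,\qquad c=\beta w_{vu}/\sqrt{U_{l-1}},$$

where $t$ and $z_u$ are linear and $0<|c|\le1$. Their gradients are within $\delta$ of $g_v$ and $g_u$, because $\nabla t$ is the average of two gradients of $z_v$. The set $\Sigma=\{t=-c|z_u|\}$ consists of halves of two different hyperplanes, and near $x$ the visible points of $v$ are dense in it. Therefore:

> **(∗)** A function that is linear near $x$ in $B$ and vanishes at all visible points of $v$ is zero near $x$ in $B$.

Move $x$ to a nearby stable point of $\Gamma=\{t=z_u=0\}$. By (5) and (R1), the vector $g'$ of any neuron other than $u',v'$ has projection $O(\delta)$ on the normal plane of $\Gamma$. Such a neuron cannot vanish on an open part of $\Gamma$. Hence $Z'(x)\subset\{u',v'\}$.

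By (∗) and (R2), $z'_{v'}$ is not linear near $x$. Some neuron shallower than $v'$ therefore vanishes at $x$, and it must be $u'$. By (R3), every neuron lies on a path of nonzero weights through all $L$ layers. Its matched neurons lie in strictly increasing layers, so the matching preserves layers. Reorder $\theta'$ so that $v'=v$ for all $v$.

**Step 3: the weights.** At the same point $x$, we now have $z'_v=t'+c'|z'_u|$ locally, with $t'$ linear and $c'=\beta w'_{vu}/\sqrt{U_{l-1}}$. For small $\tau>0$, let $p_\pm$ be the points of $x+\operatorname{span}(\nabla t,\nabla z_u)$ with $z_u=\pm\tau$ and $t=-c\tau$. Let $p_0$ be their midpoint. Then $p_\pm\in\Sigma$, $\|p_\pm-x\|=O(\tau)$ and $\|p_0-x\|=O(|c|\tau)$.

Both $u$ and $v$ vanish at $x$ in both states. By (6),

$$|z'_u(p_\pm)|=\tau(1+O(\delta)),\qquad z'_u(p_0)=O(\delta\tau),\qquad z'_v(p_0)=-e_vc\tau(1+O(\delta)).$$

Also $z'_v(p_\pm)=0$. Substituting into

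$$z'_v(p_+)+z'_v(p_-)-2z'_v(p_0)=c'\big(|z'_u(p_+)|+|z'_u(p_-)|-2|z'_u(p_0)|\big)$$

gives $w'_{vu}=e_vw_{vu}+O(\delta)$. Both $w'_{vu}$ and $e_vw_{vu}$ lie in the fixed finite set $\mathcal V$, so they are equal for large $m$. Exchanging the two states shows that $w_{vu}=0$ implies $w'_{vu}=0$.

The first identity in (7) gives the same approximate relation for first-layer weights, and the second shows that output weights agree up to $O(\delta)$. Finiteness of $\mathcal V$ again makes these exact. This proves (i).

**Step 4: the signs.** Let $F$ be the set of neurons in layer $l$ with $e_u=-1$. Assume inductively that $z'_u=e_uz_u$ on $\mathbb R^n$ for all $u$ in layer $l$, as is true for $l=1$. Take $v$ in layer $l+1$, with $e_v=1$ if $v$ is the output. Since $\rho(-t)=\rho(t)-2\alpha t$,

$$e_vz'_v-z_v=-\frac{2\alpha}{\sqrt{kU_l}}\,\psi,\qquad\psi=\sum_jq_jy_j^{[l-1]},\qquad q_j=\sum_{u\in F}w_{vu}w_{uj}.\tag{8}$$

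It suffices to show that all $q_j$ vanish, as this proves (ii) for layer $l$ and continues the induction. If $l\ge2$, then near a point where $j$ is the only vanishing neuron in the layers before $l$,

$$\psi=\text{linear}+\beta\sqrt{k/U_{l-1}}\;q_j|z_j|.\tag{9}$$

Suppose $l=L$. Then $\psi=0$ everywhere. This gives $q_j=0$ directly if $l=1$, and by (9) at a visible point of $j$ otherwise.

Suppose $l<L$. Then $\psi$ vanishes at all visible points of $v$. Choose $u$ in layer $l$ with $w_{vu}\ne0$. By (∗), $\psi$ is zero in $B$ near every point with $Z(x)=\{u,v\}$ and $d_v(x)\ne0$.

If $l\ge2$, take a point with $Z(x)=\{j,u,v\}$ and $d_v(x)\ne0$. By openness, points of the preceding kind occur arbitrarily close to it, with either sign of $z_j$. Both linear pieces in (9) are therefore zero, and $q_j=0$.

If $l=1$, then $\psi$ is a linear form that vanishes on $\mathbb R^k$. By (7) and (8), it is a multiple of $z_v$ near $x_v$ in $\mathbb R^n$. Since $z_v$ is not locally zero on $\mathbb R^k$, the multiple is zero.

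This proves (ii). It also shows that $\kappa_v=e_v$ in (7), so that $d_v(x_v)=d'_v(x_v)$.

**Step 5: the original network.** Feed the original, unscaled network the input $\tau x_v+p$, with $p\in\mathbb R^n$ fixed, and let $\tau\to\infty$. By induction on layers, each pre-activation equals $\tau$ times its skeleton value at $x_v$, plus a convergent term. Every neuron except $v$ thus follows one of the two affine asymptotes of $\sigma$, up to $o(1)$. Consequently

$$h(\tau x_v+p)-\tau\bar f(x_v)\longrightarrow E(p)+d\,\sigma(\langle g,p\rangle+\gamma).\tag{10}$$

Here $E$ is affine, $d\ne0$ is the unscaled $d_v(x_v)$, and $g\ne0$ is the unscaled gradient of $z_v$ at $x_v$. The linear part of $E$ depends only on the weights and $x_v$. The number $\gamma$ is the bias of $v$ plus a quantity determined by the weights, $x_v$ and the biases of earlier layers.

If $e_v=-1$, comparing (10) for the two states shows that $\sigma(\gamma+t)-\sigma(\gamma'-t)$ is affine. Then $\sigma(c+t)-\sigma(c-t)$ is linear for $c=(\gamma+\gamma')/2$. This proves (iii).

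If the two states have the same weights, (10) shows that $\sigma(t+\gamma)-\sigma(t+\gamma')$ is constant. Its limits at $\pm\infty$ are $a_\pm(\gamma-\gamma')$, so $\gamma=\gamma'$. By induction on layers, all biases agree. ∎

### A.4 Counting cancelling sets

Let $T_l$ be the number of cancelling sets in layer $l$ of a random state. In this section, write $U=U_l$, $p=U_{l+1}$, $q=U_{l-1}$ and $\ell=\log_2U\le2K$.

**Lemma 7.** *If $pq\ge U/\ell^2$, then*

$$\mathbb E[T_l-1]\le2^{-m/6}+2^U\big(C\ell^9/\sqrt U\big)^{pq}.$$

*Proof.* We have $\mathbb E[T_l-1]=\sum_{s\ge1}\binom UsP_s$, where

$$P_s=\Pr\Big(\sum_{i=1}^sa_ib_i^\top=0\Big)$$

and $a_i\in\mathcal V^p$, $b_i\in\mathcal V^q$ are independent vectors of outgoing and incoming weights. Put $s_0=pq/(4\ell)\ge U/(4\ell^3)$.

**Small sets.** A subspace of dimension $j$ contains at most $V^j$ vectors with entries in $\mathcal V$, because some $j$ coordinates determine the others (Odlyzko, 1988). If the $a_i$ have rank $j$, the conditional probability of cancellation is therefore at most $2^{-jq}$.

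For $l=L$ the rank is one. For $l<L$, rank at most $\min(s,p)/2$ requires at least $s/2$ of the $a_i$ to lie in the span of their predecessors, of dimension at most $p/2$. This has probability at most $2^{s-ps/4}$. In both cases,

$$P_s\le2^{s-ms/4}+2^{-ms/2}+2^{-pq/2}.$$

Since $\binom Us\le U^s$ and $U^{s_0}=2^{pq/4}$, the sizes $s\le s_0$ contribute at most $2^{-m/5}$.

**Large sets in the last layer.** Here the $a_i$ are nonzero scalars. Conditioning on them and applying (2) gives $P_s\le(C/\sqrt s)^q\le(C'\ell^{3/2}/\sqrt U)^q$ for $s>s_0$. This proves the lemma for $l=L$.

**Large sets in the other layers.** Now $p,q\ge m$. First suppose that both are even. Let $\phi$ be the characteristic function of a uniform element of $\mathcal V$, which is real by symmetry. Let $\xi$ be a sum of $q$ independent such elements, and put

$$\chi(t)=\mathbb E\,\phi(t\xi)^p\in[0,1].$$

For a $p\times q$ matrix $\Xi$ with columns $\Xi_j$, two applications of Hölder's inequality give

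$$\big|\mathbb Ee^{\mathrm i\,a^\top\Xi b}\big|\le\prod_j\big(\mathbb E\,\phi(a\cdot\Xi_j)^q\big)^{1/q}=\prod_j\Big(\mathbb E\prod_i\phi(\Xi_{ij}\xi)\Big)^{1/q}\le\prod_{i,j}\chi(\Xi_{ij})^{1/(pq)}.$$

Let $\eta=\ell^{-4}$. Give $\Xi$ independent entries with the triangular density on $[-\eta,\eta]$. Their characteristic function is nonnegative, so $\mathbf 1[M=0]\le\mathbb Ee^{\mathrm i\langle\Xi,M\rangle}$ for every matrix $M$. Hence

$$P_s\le\big(\mathbb E\,\chi(\Xi_{11})^{s/(pq)}\big)^{pq}.\tag{11}$$

To bound $\chi(t)$ for $0<|t|\le\eta$, fix a positive $v_0\in\mathcal V$. Then

$$|\phi(x)|\le1-\tfrac2V\big(1-|\cos v_0x|\big)\le\exp\big(-\sin^2(v_0x)/V\big).$$

Except with probability $e^{-\Omega(q)}$, at least $q/V$ terms of $\xi$ equal $\pm v_0$. Condition on everything except the signs of these terms. Then $v_0t\xi=\vartheta+\tau J$, where $\vartheta$ is fixed, $\tau=2v_0^2t$, and $J$ is binomial with largest point probability at most $C/\sqrt q$.

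Cut the integers into consecutive blocks of length $\lceil1/|\tau|\rceil$. On one block, the angles $\vartheta+\tau j$ are $|\tau|$ apart and span less than one. Thus the sum of $\exp(-p\sin^2(\vartheta+\tau j)/V)$ over the block is at most $C(1+1/(|\tau|\sqrt p))$. By unimodality, the largest point probabilities of $J$ in the different blocks sum to at most $|\tau|+C/\sqrt q$. Therefore

$$\chi(t)\le C\Big(1+\frac1{|t|\sqrt p}\Big)\Big(|t|+\frac1{\sqrt q}\Big).$$

Since $m^{-1/2}\le\eta$, we get $\chi(\Xi_{11})\le C\eta$ unless $|\Xi_{11}|<1/(\eta\sqrt{pq})$. The latter event has probability $\omega\le2/(\eta^2\sqrt{pq})\le C\ell^9/\sqrt U\le\eta$.

If $s\le pq$, then (11) and Jensen's inequality give $P_s\le(C\eta)^s$. If $s>pq$, then (11) gives $P_s\le(\omega+(C\eta)^{s/(pq)})^{pq}$. In either case, with a new constant,

$$P_s\le\big(C\ell^9/\sqrt U\big)^{pq}+(C\eta)^s.\tag{12}$$

If $p$ or $q$ is odd, first discard one coordinate of the corresponding vectors. This reduces $pq$ by at most $2pq/m$. Since $U^{1/m}\le2$, (12) still holds with a larger $C$.

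For $s>s_0$ we have $\binom Us\le(4e\ell^3)^s$. The second term of (12) thus contributes at most $\sum_{s>s_0}(C/\ell)^s\le2^{-m}$, as $s_0\ge m$. The first contributes at most $2^U(C\ell^9/\sqrt U)^{pq}$. ∎

### A.5 Lower bounds

The second term in Lemma 7 equals $2^{U_l(1-\lambda_l(1-o(1)))}$. We choose numbers $\zeta_l$ with $\Pr(T_l>\zeta_l)\le2^{-\sqrt m}$ as follows.

- If $\lambda_l\ge1+\varepsilon$, Lemma 7 and Markov's inequality allow $\zeta_l=1$.
- If $1/(2\log_2U_l)\le\lambda_l<1+\varepsilon$, take $\zeta_l=2^{\sqrt m}\,\mathbb ET_l$. Lemma 7 applies here too.
- If $\lambda_l<1/(2\log_2U_l)$, take $\zeta_l=2^{U_l}$.

In the last two cases, $\log_2\zeta_l\le U_l\max(0,1-\lambda_l)+o(U_l)$. Hence $\sum_l\log_2\zeta_l\le D+o(N_\varepsilon)$.

Call a state *good* if it is regular and $T_l\le\zeta_l$ for every $l$. By Lemma 4, there are $(1-o(1))\Lambda\prod_lU_l!$ good states. By Lemma 6, a good state equivalent to a given good state is determined by an ordering and a cancelling set in each layer. Each function therefore comes from at most $\prod_lU_l!\,\zeta_l$ good states, and

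$$|\mathcal H|\ge(1-o(1))\,\Lambda\,2^{-D-o(N_\varepsilon)}.$$

Together with A.1, this proves (a) and (b). Under the hypothesis of (c), Lemma 6 shows that each function comes from at most $\prod_lU_l!$ regular states. Thus $|\mathcal H|\ge(1-o(1))\Lambda$, which proves (c). ∎

## Appendix B. Proof of Theorem 2

**The upper bound.** Define *types* recursively. The type of an input is its index. The type of a neuron consists of its bias and the multiset of pairs (weight, type of source) over all its incoming connections, including those of weight zero. The type of the output is defined in the same way, without a bias. For every $\sigma$, a type determines the function computed, so $|\mathcal H|$ is at most the number of output types.

Since the network is fully connected, the output type determines the multiset of types in every layer. Suppose that the distinct types in layer $l-1$, listed in a fixed order, have multiplicities $\mu^{l-1}$. A type in layer $l$ is specified by a bias and, for each $i$, a multiset of $\mu_i^{l-1}$ values. There are $VR(\mu^{l-1})$ possibilities.

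Any multiset of $U_l$ of these can occur, because rows can be chosen independently. Exactly $\binom{VR(\mu^{l-1})}{\#\mu^l}$ such multisets have ordered multiplicities $\mu^l$. Finally, there are $R(\mu^L)$ choices for the output. The number of output types is therefore $S$.

**The estimates for $S$.** Recall that $R_l=V^{U_{l-1}+1}$. Keeping only the compositions whose parts are all one gives a lower bound. Sorting the rows layer by layer, which preserves the output type, gives an upper bound:

$$V^{U_L}\prod_l\binom{R_l}{U_l}\le S\le V^{U_L}\prod_l\binom{R_l+U_l-1}{U_l}.$$

After division by $V^W/\prod_lU_l!$, the two sides are $\prod_l\prod_{0\le i<U_l}(1\mp i/R_l)$. These are at least $1-\Delta$ and at most $e^\Delta$ respectively.

**Equality.** We need the following independence property. It is essentially the identifiability theorem of Vlačić and Bölcskei (2021), and we include a short proof for completeness.

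**Lemma 8.** *Let $z_1,\dots,z_s$ be nonconstant pre-activation functions of neurons in sigmoid networks, with $z_i\ne\pm z_j$ for $i\ne j$. Then $1,\sigma(z_1),\dots,\sigma(z_s)$ are linearly independent.*

*Proof.* By analyticity, we can restrict to a line through the origin, with coordinate $t$, on which the hypotheses still hold. The functions $z(t)-z(0)$, for all pre-activations $z$ in these networks, generate a free abelian group of finite rank. Let $f_1,\dots,f_d$ be a basis. Every neuron output lies in $\mathbb C(e^{f_1},\dots,e^{f_d})$, so every $f_j$ lies in $\mathbb C(t,e^{f_1},\dots,e^{f_d})$.

Ax (1971) proved that, for $\mathbb Q$-linearly independent $f_1,\dots,f_d\in t\,\mathbb C[[t]]$, the field $\mathbb C(f_1,\dots,f_d,e^{f_1},\dots,e^{f_d})$ has transcendence degree at least $d+1$ over $\mathbb C$. It follows that $t,e^{f_1},\dots,e^{f_d}$ are algebraically independent.

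A relation $c_0+\sum_ic_i\sigma(z_i)=0$ is thus an identity of rational functions in the $e^{f_j}$. It remains true when each $f_j$ is replaced by $\omega_jt$, for reals $\omega_j$ that are linearly independent over $\mathbb Q$. It then reads

$$c_0+\sum_ic_i\sigma(p_it+q_i)=0,$$

with $p_i\ne0$ and $(p_i,q_i)\ne\pm(p_j,q_j)$ for $i\ne j$. If some $c_i$ with $i\ge1$ is nonzero, choose one with $|p_i|$ largest. Its term has a complex pole at $-q_i/p_i+\mathrm i\pi/|p_i|$, which no other nonzero term shares. This is impossible, so all coefficients vanish. ∎

Now let $\sigma$ be the sigmoid, and let the values be positive and linearly independent over $\mathbb Q$. We show by induction that the outputs of all possible types in layer $l$, together with $1$, are linearly independent. This is clear for the inputs.

The pre-activation of a type in layer $l$ is its bias plus a linear combination of the outputs of types in layer $l-1$. Each coefficient is the sum of a multiset of values, and it determines that multiset by independence over $\mathbb Q$. Different types therefore have different pre-activations. The coefficients are nonnegative and not all zero, so these pre-activations are nonconstant and no two are negatives of each other. Lemma 8 completes the induction.

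The same comparison of coefficients shows that different output types give different functions. Hence $|\mathcal H|=S$. ∎
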